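\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Stochastic Optimization by Gradient Consensus Alone:\\ An Exact Convergence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the D-SAMD and AD-SAMD algorithms of Nokleby and Bajwa, nodes approximately average their stochastic subgradients but never exchange their iterates. The known guarantees need a number of consensus rounds per step that grows with the horizon. We ask which \emph{fixed} mixing matrices $P$ make Euclidean D-SAMD converge on every constrained convex problem, and we give a complete answer. For almost every $P$, the worst-case error after $S$ steps is $O(S^{-1/2})$ if some nonzero graph Laplacian $K$ makes the off-diagonal entries of $KP$ nonpositive, and it is bounded away from zero otherwise. For every $P$ on $m$ nodes, at most $m-1$ such linear programs decide convergence. More accurate averaging can destroy convergence: on a ring of at least five nodes with lazy weights, one consensus round per step converges, and every larger fixed number fails. On these rings, logarithmically many rounds are necessary for order-optimum convergence even on smooth problems. We also give a remedy. If each node retains a $1/m$ share of its own subgradient, AD-SAMD is order-optimum with a number of rounds that does not depend on the horizon, and the non-smooth part of the objective need not vanish as the horizon grows.
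\end{abstract}

\section{Introduction}
Many learning tasks are stochastic convex programs
\begin{equation}\label{eq:so}
\min_{x\in X}\psi(x),\qquad \psi(x)=E_\xi[\phi(x,\xi)],
\end{equation}
in which the law of $\xi$ is known only through samples. When independent streams of samples reach the $m$ nodes of a network, the simplest way to cooperate is to average the nodes' stochastic subgradients and let every node take the same projected step. Exact averages keep the iterates identical, so the iterates never need to be transmitted.

Over slow links, one replaces the exact average by $r$ rounds of consensus with a weight matrix $W$. This gives the distributed stochastic approximation mirror descent (D-SAMD) algorithm of Nokleby and Bajwa \cite{NB} and its accelerated version, AD-SAMD. The iterates now differ, and no step of either algorithm is designed to bring them back together. The bound on their disagreement in \cite{NB} is exponential in the number of steps. It is kept small by taking $r$ of order $\log(mT)/\log(1/\lambda_2)$, where $T$ is the number of samples per node and $\lambda_2$ is the second-largest eigenvalue magnitude of $W$.

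This paper asks what happens when $r$ stays fixed. All nodes minimize the same function, so the method converges with no averaging at all, and it also converges with exact averaging. One might expect it to converge in between. We show that it often does not, and we determine exactly when it does.

\subsection{Relationship to Prior Work}
Mini-batching with exact averages is analyzed in \cite{Dekel}. The algorithms studied here come from \cite{NB} and are surveyed in \cite{NRB}; they build on Lan's centralized methods \cite{Lan}. Most other decentralized methods mix a state variable, either the iterate \cite{NO,Koloskova} or the dual variable \cite{TR}, which contracts disagreement directly. For iterate mixing with identically distributed data, \cite{Vogels} explains the benefit of a topology by an effective number of neighbors. The quantity $m/\tr P$ plays a similar role in Theorem~\ref{thm:acc}. Kluger, Attia and Koren \cite{KAK} recently gave an iterate-mixing method that is optimal up to logarithmic factors for smooth unconstrained problems, including heterogeneous ones. Its number of gossip rounds per step also grows logarithmically with the horizon. We know of no earlier characterization of convergence, or lower bound on $r$, for schemes that mix only subgradients.

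Several of our tools are classical. A gradient step scaled in one metric and projected in another need not be a descent step \cite{Bertsekas}, and this conflict is behind the failures on the ring. Lemma~\ref{lem:bal} is the inequality of Willems and Brockett \cite{WB} that underlies Zames--Falb multipliers \cite{ZF}. In that language, our certificates are static multipliers for repeated nonlinearities \cite{DAmato}. The fact that contractions decrease Laplacian quadratic forms is basic to the theory of Dirichlet forms \cite{BD}. Building a convex function around a prescribed trajectory is the interpolation method of \cite{THG}.

The result closest in spirit to our converse is due to Kharitenko and Scherer \cite{KS}. They use linear programming duality to show that the Zames--Falb test for a stable linear system is exact once the system is lifted to arbitrary dimension. We likewise obtain a counterexample from a dual solution. Their test, however, ranges over an infinite-dimensional family of dynamic multipliers. Our system is an integrator with two nonlinearities, the subgradient and the projection, and it must start from exact agreement. Our main technical step shows that a \emph{finite, static} test is already exact for it.

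\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition on the mixing matrix for the worst-case error of Euclidean D-SAMD to tend to zero. For almost every matrix the error is either $O(S^{-1/2})$ or bounded away from zero (Corollary~\ref{cor:generic}). Under a mild condition on the second eigenspace of $W$, all sufficiently high powers $W^r$ fail (Corollary~\ref{cor:powers}). On rings we find the exact threshold and show that the $\log T$ rounds prescribed in \cite{NB} are necessary (Theorem~\ref{thm:ring}).

The criterion also suggests better matrices. A change that costs no communication replaces $\log(mT)$ by $\log m$ in the conditions of \cite{NB} for AD-SAMD, and it removes the error floor that the non-smooth component causes in their bound (Theorem~\ref{thm:acc} and Corollary~\ref{cor:retain}).

\subsection{Notation and Organization}
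Norms are Euclidean, and $\Pi_X$ is projection onto $X$. We write $\one$ for the all-ones vector, $\one_C$ for the indicator of a set $C$, $e_i$ for the standard basis vectors, and $J=\one\one^T/m$. A \emph{Z-matrix} is a square matrix whose off-diagonal entries are nonpositive. It is \emph{balanced} if all its rows and columns sum to zero. A \emph{Laplacian} is a symmetric balanced matrix $K$; its graph has an edge $ij$ when $K_{ij}<0$. The pseudoinverse of $K$ is $K^\dagger$.

Section~\ref{sec:setting} states the problem. Section~\ref{sec:crit} presents the criterion and Section~\ref{sec:acc} the modified accelerated method. Section~\ref{sec:ring} treats rings, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:setting}
Let $X\subseteq\R^n$ be closed and convex with $0\in X$. Let $\psi:\R^n\to\R$ be convex, with minimum $\psi^*$ over $X$ attained at $x^*$. A stochastic oracle returns $G(x,\xi)$, where
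\[
E[G(x,\xi)]=g(x)\in\partial\psi(x),\qquad E\norm{G(x,\xi)-g(x)}^2\le\sigma^2 .
\]
Each of $m\ge2$ nodes receives $T=bS$ samples, i.i.d. across nodes and time, and processes them in $S$ mini-batches of size $b$. We write $\theta_i(s)$ for the average of the $b$ oracle outputs of node $i$ in mini-batch $s$.

\subsection{Gradient Consensus}
A \emph{mixing matrix} is a symmetric, irreducible, stochastic $m\times m$ matrix. D-SAMD with mixing matrix $P$ starts from $x_i(1)=0$, evaluates $\theta_i(s)$ at $x_i(s)$, and sets
\begin{equation}\label{eq:dsamd}
h_i(s)=\sum_jP_{ij}\theta_j(s),\qquad x_i(s+1)=\Pi_X\big(x_i(s)-\gamma_sh_i(s)\big).
\end{equation}
Node $i$ returns $x_i^{\rm av}=S^{-1}\sum_{s=1}^Sx_i(s)$. The algorithm of \cite{NB}, with the Euclidean prox mapping, is the case $P=W^r$. Here $W$ is a mixing matrix supported on the network, with $\lambda_2=\norm{W-J}<1$. If the links allow $\rho$ communication rounds per sample, one needs $r\le b\rho$.\footnote{We follow the timing convention of \cite{NB}. Discarding the samples that arrive during consensus would at most double the elapsed time.}

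\subsection{Problem Statement}
Call a problem \emph{normalized} if $X$ has diameter at most $1$, $\norm{g(x)}\le1$ on $X$, and $\sigma\le1$. The dimension is arbitrary. For a fixed batch size $b$, define
\[
\mathcal E_S(P)=\inf_{1\ge\gamma_1\ge\dots\ge\gamma_S>0}\ \ \sup_{\text{normalized problems}}\ \ \max_i\ E[\psi(x_i^{\rm av})-\psi^*].
\]
The step sizes may thus be tuned to both $P$ and $S$. We seek all $P$ for which $\mathcal E_S(P)\to0$.

\section{An Exact Criterion for D-SAMD}\label{sec:crit}
\subsection{Preliminaries}
A \emph{certificate} for a row-stochastic matrix $Q$ is a nonzero Laplacian $K$ such that $KQ$ is a Z-matrix. In that case $KQ$ is balanced. With the normalization $\tr K=1$, finding a certificate is a linear feasibility problem. The graph of $K$ need not be the communication graph. Certificates are useful because of the following standard inequality.

\begin{lemma}\label{lem:bal}
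Let $N$ be balanced. Suppose that vectors $u_k,g_k$ and numbers $\psi_k,\zeta_k$ satisfy $\ip{g_l}{u_k-u_l}\le\psi_k-\psi_l+\zeta_l$ for all $k\ne l$. Then $\sum_{k,l}N_{kl}\ip{g_l}{u_k}\ge-\sum_lN_{ll}\zeta_l$.
\end{lemma}

Consider the disagreement $\sum_{i<j}|K_{ij}|\norm{x_i-x_j}^2$, where $K$ is a certificate for $P$. Projection cannot increase it. By Lemma~\ref{lem:bal} with $N=KP$, the subgradient step cannot increase its expectation to first order in the step size.

If the graph of $K$ is disconnected, this controls only groups of nodes. A partition of the nodes into classes $C_1,\dots,C_k$ is \emph{equitable} if $\sum_{j\in C_l}P_{ij}$ takes a common value $Q_{al}$ for all $i\in C_a$. The $k\times k$ row-stochastic matrix $Q$ is then a \emph{quotient} of $P$. The partition into singletons shows that $P$ is a quotient of itself.

\begin{lemma}\label{lem:merge}
Suppose that the quotient of an equitable partition has a certificate $K$. Merging the classes within each connected component of $K$ gives an equitable partition with fewer classes.
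\end{lemma}

\subsection{Description of the Test}
Algorithm~\ref{alg:test} applies Lemma~\ref{lem:merge} repeatedly. It solves at most $m-1$ linear programs.

\begin{algorithm}[h]
\caption{Convergence test for a mixing matrix $P$}\label{alg:test}
\begin{algorithmic}[1]
\State Start from the partition into singletons.
\While{there are at least two classes}
\State Find a certificate $K$ for the current quotient. If there is none, \Return failure.
\State Merge the classes within each connected component of $K$.
\EndWhile
\State \Return success.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Fix a mixing matrix $P$ and a batch size $b$. Then $\mathcal E_S(P)\to0$ if and only if every quotient of $P$ with at least two classes has a certificate. More precisely:
\begin{itemize}
\item[(a)] If Algorithm~\ref{alg:test} succeeds after $t$ passes through its loop, then $\mathcal E_S(P)=O(S^{-1/2^{t+1}})$.
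\item[(b)] If some quotient with at least two classes has no certificate, then $\inf_S\mathcal E_S(P)>0$. The dimension of the hard problems is bounded in terms of $P$ alone.
\end{itemize}
\end{theorem}

Parts (a) and (b) imply that the outcome of the test does not depend on the certificates it chooses. For almost every $P$, a single linear program decides the question and the rate in (a) improves to the centralized order.

\begin{corollary}\label{cor:generic}
For Lebesgue-almost every mixing matrix $P$, the following holds. If $P$ has a certificate, then $\mathcal E_S(P)=O(S^{-1/2})$. Otherwise $\inf_S\mathcal E_S(P)>0$.
\end{corollary}

Repeated consensus tends to produce matrices of the second kind.

\begin{corollary}\label{cor:powers}
Let $0<\lambda_2<1$, and let $\mathcal V$ be the span of the eigenvectors of $W$ with eigenvalues $\pm\lambda_2$. Suppose that no vector $e_i-e_j$ with $i\ne j$ lies in $\mathcal V$ or in $\mathcal V^\perp$. Then $\inf_S\mathcal E_S(W^r)>0$ for every sufficiently large $r$.
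\end{corollary}

\subsection{Discussion}
The hypothesis of Corollary~\ref{cor:powers} holds, for example, whenever $m\ge4$ and $\mathcal V$ is spanned by one vector with distinct entries. Thus $W^r$ tends to the exact average $J$ through matrices that fail. The error floor shrinks with $r$, but it remains positive.

The difficult direction of Theorem~\ref{thm:main} is (b). The absence of a certificate only rules out one family of quadratic Lyapunov functions. Duality then provides a configuration of nodes that can expand for an instant, but the configuration may rotate as it expands, and a single convex function must be consistent with all of its positions over time. We spread the rotation over many frequencies, with weight proportional to $1/p$ on frequency $p$. The convexity constraints between two different times then become, up to a small error, convex combinations of two strictly feasible ones. In the resulting problem the nodes \emph{start at the minimizer}. One noisy step separates them, and exact subgradients then carry them a constant distance away.

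\section{Accelerated Consensus with Subgradient Retention}\label{sec:acc}
If $P\ne I$ and $P^{-1}$ is a Z-matrix, then $K=P^{-1}-I$ is a certificate, because $KP=I-P$. Such matrices also permit acceleration, and they are easy to implement. In this section $\psi=f+h$ as in \cite{NB}: both parts are convex on $\R^n$, $\nabla f$ is $L$-Lipschitz, and $h$ is $\mathcal M$-Lipschitz. We assume $\norm{x^*}\le D$.

\subsection{Description of the Method}
AD-SAMD with mixing matrix $P$ starts from $x_i(1)=x_i^{\rm ag}(1)=0$. It evaluates $\theta_i(s)$ at
\[
x_i^{\rm md}(s)=\beta_s^{-1}x_i(s)+(1-\beta_s^{-1})x_i^{\rm ag}(s),
\]
applies \eqref{eq:dsamd}, and sets $x_i^{\rm ag}(s+1)=\beta_s^{-1}x_i(s+1)+(1-\beta_s^{-1})x_i^{\rm ag}(s)$. Let $\widetilde W$ be the matrix implemented by the consensus rounds, such as $W^r$. We propose
\begin{equation}\label{eq:retain}
P=\Big(1-\frac1m\Big)\widetilde W+\frac1m I .
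\end{equation}
That is, after consensus each node mixes a $1/m$ share of its own subgradient back in.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:acc}
Let $P$ be a mixing matrix. Suppose that either (i) $P$ is positive definite and $P^{-1}$ is a Z-matrix, or (ii) $P$ is positive semidefinite and $X=\R^n$. Put $V=2\mathcal M+\sigma\sqrt{\tr P/(mb)}$, $\beta_s=(s+1)/2$ and $\gamma_s=\gamma s$, where $\gamma=\min\{1/(4L),D/(VS^{3/2})\}$. Then
\[
\frac1m\sum_iE[\psi(x_i^{\rm ag}(S+1))-\psi^*]\le\frac{4LD^2}{S^2}+\frac{6\mathcal MD}{\sqrt S}+3\sigma D\sqrt{\frac{\tr P}{mT}} .
\]
\end{theorem}

\begin{corollary}\label{cor:retain}
Let $\widetilde W$ be symmetric with $\widetilde W\one=\one$ and $\norm{\widetilde W-J}\le1/(4m^2)$. Then the matrix \eqref{eq:retain} satisfies (i), and $\tr P\le2$. If the nodes finish by computing $\hat x_i=\sum_j\widetilde W_{ij}x_j^{\rm ag}(S+1)$, then every node has
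\[
E[\psi(\hat x_i)-\psi^*]\le\frac{8LD^2b^2}{T^2}+12\mathcal MD\sqrt{\frac bT}+\frac{9\sigma D}{\sqrt{mT}} .
\]
\end{corollary}

\subsection{Discussion}
For $\widetilde W=W^r$ it suffices to take $r=\lceil\log(4m^2)/\log(1/\lambda_2)\rceil$ and $b=\lceil r/\rho\rceil$. Neither depends on $T$. The single exchange of iterates at the end serves only to turn the average guarantee into one for each node. Holding $L$ and $D$ constant, the error is $O(\sigma/\sqrt{mT})$ when
\[
b=O\big(\sigma^{1/2}T^{3/4}/m^{1/4}\big)\qquad\text{and}\qquad\mathcal M=O\big(\sigma/\sqrt{mb}\big).
\]
By comparison, \cite[Corollary 2]{NB} has $\log(mT)$ in place of $\log m$ and requires $\mathcal M=O(1/\sqrt{m\sigma^2T})$.

With Chebyshev-accelerated consensus \cite{Scaman}, $r=O(\log m/\sqrt{1-\lambda_2})$ rounds suffice. For $\rho=1$ the first term of the bound is then $O(LD^2\log^2m/((1-\lambda_2)T^2))$. This has the form of the network term in \cite[Theorem 1]{KAK}, without the horizon inside the logarithm and with constraints allowed. Unlike \cite{KAK}, we need identically distributed data.

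\section{Example: Ring Networks}\label{sec:ring}
Let $m\ge5$ nodes form a ring. Let $W$ give weight $1/2$ to the node itself and $1/4$ to each neighbor, so that $\lambda_2=\cos^2(\pi/m)$.

\begin{theorem}\label{thm:ring}
With one round per step, $\mathcal E_S(W)=O(S^{-1/4})$. On the other hand, there is $c_m>0$, depending only on $m$, with the following property. For all $r\ge2$, all $b$ and $S$, and all step sizes $1\ge\gamma_1\ge\dots\ge\gamma_S>0$, there is a normalized problem of dimension at most $m$, with $1$-Lipschitz gradient, on which D-SAMD with $P=W^r$ satisfies
\[
E[\psi(x_i^{\rm av})-\psi^*]\ge\frac{c_m\lambda_2^r}{r+\log T}\qquad\text{for every }i.
\]
Moreover, $\inf_S\mathcal E_S(W^r)>0$ for every $r\ge2$.
\end{theorem}

For fixed $m$, a guarantee of order $T^{-1/2}$ on smooth problems with $r\ge2$ therefore requires
\[
r\ge\Big(\frac12-o(1)\Big)\frac{\log T}{\log(1/\lambda_2)},
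\]
whatever the batch size. This matches the order prescribed in \cite[Corollary 1]{NB}.

The obstruction is visible for $m=5$. The vector $a=(0,5,1,1,5)^T$ has $16W^2a=(42,40,35,35,40)^T$, so two rounds of averaging turn its unique minimum into a unique maximum. The proof converts this reversal into a squared hinge loss on a simplex. The constraint is essential: $W^r$ is positive semidefinite, so without constraints it acts as a valid preconditioner, as in case (ii) of Theorem~\ref{thm:acc}. The experiments in \cite{NB} are unconstrained.

\section{Conclusion}\label{sec:concl}
Whether nodes can solve every convex problem by mixing only their subgradients is decided by a finite linear test on the mixing matrix. Accurate averaging alone does not ensure that the test is passed, whereas accurate averaging with a small amount of retention does.

Our results concern the Euclidean prox mapping, and the converse results concern the unaccelerated method. The lower bounds are worst-case statements whose constants decay rapidly with $m$. We do not claim that the exponent in Theorem~\ref{thm:main}(a) is sharp on the null set excluded by Corollary~\ref{cor:generic}. Finding that exponent, and the criterion for other Bregman divergences, remains open.

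\appendix
Throughout, we use the following description of the projection. A vector $\nu$ is \emph{normal} to $X$ at $x\in X$ if $\ip{\nu}{z-x}\le0$ for all $z\in X$. We have $\Pi_X(x+\nu)=x$ exactly when this holds.

\subsection{Proof of Lemma \ref{lem:bal}}
Using first the column sums of $N$, and then both its row and column sums,
\[
-\sum_{k,l}N_{kl}\ip{g_l}{u_k}=\sum_{k\ne l}|N_{kl}|\ip{g_l}{u_k-u_l}\le\sum_{k\ne l}|N_{kl}|(\psi_k-\psi_l+\zeta_l)=\sum_lN_{ll}\zeta_l .
\]

\subsection{Proof of Lemma \ref{lem:merge}}
Let $Q$ be the quotient, let $N=KQ$, and let $F$ be a component of $K$. Then $\one_F^TN=0$. For $l\notin F$, the entries $N_{kl}$ with $k\in F$ are nonpositive and sum to zero, so they vanish. Hence $N$ is block diagonal with respect to the components. Since $N\one=0$, we get $KQ\one_F=0$, so $Q\one_F$ is constant on each component. This says that the merged partition is equitable. It has fewer classes because $K\ne0$.

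\subsection{Proof of Theorem \ref{thm:main}(a)}
Use the constant step size $\gamma=\Theta/S$, where $\Theta=S^{1/2^{t+1}}\in[1,S]$. The letter $C$ denotes constants that depend only on $P$ and the chosen certificates. We suppress $s$ and mark time $s+1$ by a superscript $+$. Write
\[
x_i^+=x_i-\gamma h_i-\gamma\nu_i ,
\]
with $\nu_i$ normal at $x_i^+$. Since $x_i\in X$, we have $\norm{\nu_i}\le\norm{h_i}$ and $\norm{x_i^+-x_i}\le\gamma\norm{h_i}$. Also $E\norm{h_i}^2\le2$, and $\psi$ is $1$-Lipschitz on $X$.

Fix one of the partitions produced by Algorithm~\ref{alg:test}, with quotient $Q$. Let $\epsilon\le1$ be the maximum of $(E\norm{x_i(s)-x_j(s)}^2)^{1/2}$ over $s\le S$ and over pairs $i,j$ in a common class. Let $u_k,\bar\theta_k,\bar g_k,\bar\nu_k$ be the averages of $x_i,\theta_i,g(x_i),\nu_i$ over $i\in C_k$. Symmetry of $P$ gives $\sum_{i\in C_k}P_{ij}=Q_{lk}$ for $j\in C_l$, and $|C_k|Q_{kl}=|C_l|Q_{lk}$. Therefore
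\begin{equation}\label{eq:class}
u_k^+=u_k-\gamma\sum_lQ_{kl}\bar\theta_l-\gamma\bar\nu_k .
\end{equation}
For $i\in C_k$ and $z\in X$,
\begin{align*}
\ip{g(x_i)}{z-u_k}&\le\psi(z)-\psi(u_k)+2\norm{x_i-u_k},\\
\ip{\nu_i}{z-u_k}&\le\ip{\nu_i}{x_i^+-u_k}\le\norm{h_i}\big(\gamma\norm{h_i}+\norm{x_i-u_k}\big).
\end{align*}
Average over the class and use $E\norm{x_i-u_k}^2\le\epsilon^2$. This gives random variables $\zeta_k\ge0$, with $E\zeta_k\le4(\epsilon+\gamma)$, such that for all $z\in X$
\begin{equation}\label{eq:approx}
\ip{\bar g_k}{z-u_k}\le\psi(z)-\psi(u_k)+\zeta_k,\qquad\ip{\bar\nu_k}{z-u_k}\le\zeta_k .
\end{equation}

Suppose there are at least two classes. Let $K$ be the chosen certificate, and put
\[
\Phi=\sum_{k,l}K_{kl}\ip{u_k}{u_l}=\sum_{k<l}|K_{kl}|\norm{u_k-u_l}^2 .
\]
By \eqref{eq:class} and unbiasedness of the oracle,
\[
E[\Phi^+-\Phi]\le-2\gamma E\sum_{k,l}\Big[(KQ)_{kl}\ip{\bar g_l}{u_k}+K_{kl}\ip{\bar\nu_l}{u_k}\Big]+C\gamma^2\le C\gamma(\epsilon+\gamma).
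\]
The last step applies Lemma~\ref{lem:bal} and \eqref{eq:approx} to the balanced matrices $KQ$ and $K$. Since $\Phi(1)=0$, we obtain $E\Phi(s)\le C\Theta(\epsilon+\gamma)$ for $s\le S$.

Within a component of $K$ we have $\norm{u_k-u_l}^2\le C\Phi$. Also $\epsilon^2\le\Theta\epsilon$. So the merged partition has $\epsilon_{\rm new}^2\le C\Theta(\epsilon+\gamma)$. In terms of $\delta=(\epsilon+\gamma)/\Theta$, this gives $\delta_{\rm new}\le C\sqrt\delta$. For singletons $\delta=1/S$, so the final partition has $\delta\le CS^{-1/2^t}=C/\Theta^2$.

The final partition has one class, with average $u$. From \eqref{eq:class} and \eqref{eq:approx} with $z=x^*$,
\[
E\norm{u^+-x^*}^2\le E\norm{u-x^*}^2-2\gamma E[\psi(u)-\psi^*]+C\gamma(\epsilon+\gamma).
\]
Sum over $s$, and use convexity together with $E\psi(x_i)\le E\psi(u)+\epsilon$. The result is
\[
E[\psi(x_i^{\rm av})-\psi^*]\le\frac1{2\Theta}+C\Theta\delta\le\frac{C}{\Theta}.
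\]

\subsection{Proof of Theorem \ref{thm:main}(b)}
Let $Q$ be a $k\times k$ quotient without a certificate, where $k\ge2$. As long as nodes in the same class receive the same oracle outputs, they hold the same iterate, and the classes obey \eqref{eq:dsamd} with $Q$ in place of $P$. In this proof $i,j,l$ index classes.

We need two properties of $Q$. Every row has a positive off-diagonal entry, because $P$ is irreducible. The rows are distinct, because if rows $i$ and $j$ were equal, then $(e_i-e_j)(e_i-e_j)^T$ would be a certificate.

\emph{Step 1: Duality.} We claim that
\begin{equation}\label{eq:dual}
QA_0+B_0=\one v^T+\Xi
\end{equation}
for some vector $v$, some antisymmetric $\Xi$, and some $A_0,B_0$ with zero diagonals and strictly positive off-diagonal entries.

The orthogonal complement of the space of right-hand sides is $\mathcal K=\{K=K^T:K\one=0\}$. Consider the linear map that sends the off-diagonal entries of $(A_0,B_0)$ to the orthogonal projection of $QA_0+B_0$ on $\mathcal K$. By Stiemke's lemma \cite{Stiemke}, either its kernel contains a strictly positive vector, or the range of its adjoint contains a nonzero nonpositive vector. The adjoint sends $K\in\mathcal K$ to the off-diagonal entries of $((KQ)^T,K)$. The second alternative would therefore give a certificate, and the claim follows. The diagonal of \eqref{eq:dual} shows that $v_i=(QA_0)_{ii}>0$.

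\emph{Step 2: Spreading over frequencies.} Fix $\kappa>\norm\Xi$. Any matrix $U$ can be written as $QA+B$ with $A$ and $B$ of zero diagonal. Indeed, for each $i$ pick $l\ne i$ with $Q_{il}>0$ and set $A_{li}=U_{ii}/Q_{il}$. Set the other entries of $A$ to zero, and let $B=U-QA$. In particular, fix $A_1,B_1$ of zero diagonal with $QA_1+B_1=\kappa I$.

For a degree $d$ to be chosen, let $\mathcal T$ be the space of $k\times k$ matrices of real trigonometric polynomials in $\tau$ of degree at most $d$. Let $\mathcal T_0$ be the subspace in which each diagonal entry is $1-\cos\tau$ times a trigonometric polynomial. Let $\mathcal A\subset\mathcal T_0$ consist of those $A$ for which the functions $A_{ij}$, $i\ne j$, and $A_{ii}/(1-\cos\tau)$ are strictly positive everywhere. Then $\mathcal A$ is an open cone in $\mathcal T_0$. Its elements are entrywise nonnegative and satisfy $A_{ii}(0)=0$. Define
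\[
\mathcal L_\Delta:\mathcal T_0\times\mathcal T_0\to\mathcal T,\qquad\mathcal L_\Delta(A,B)(\tau)=QA(\tau)+B(\tau-\Delta).
\]
The construction in the previous paragraph shows that $\mathcal L_0$ is onto.

Put $H=\sum_{p=1}^d1/p$ and
\[
c(\tau)=\frac1H\sum_{p=1}^d\frac{\cos p\tau}p,\qquad\tilde c(\tau)=\frac1H\sum_{p=1}^d\frac{\sin p\tau}p .
\]
These sums satisfy the classical bounds
\begin{equation}\label{eq:trig}
-\pi/H\le c\le1,\qquad|\tilde c|\le(1+\pi)/H .
\end{equation}
To see this, let $0<\tau\le\pi$. The terms with $p\le1/\tau$ have positive cosines, and they contribute at most $1$ to $\sum_p\sin(p\tau)/p$. By Abel summation, the remaining part of $\sum_pe^{\mathrm ip\tau}/p$ has modulus at most $\tau/\sin(\tau/2)\le\pi$.

Define
\[
A^\circ=cA_0+\tfrac12(1-c)\one v^T+\tilde cA_1,\qquad B^\circ=cB_0+\tfrac12(1-c)\one v^T+\tilde cB_1 .
\]
By \eqref{eq:trig}, each off-diagonal entry is within $O(1/H)$ of a convex combination of two positive numbers that do not depend on $d$. Each diagonal entry equals $(1-c)v_i/2$, and $1-c\ge(1-\cos\tau)/H$. We may therefore fix $d$ so large that $A^\circ,B^\circ\in\mathcal A$. By \eqref{eq:dual},
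\begin{equation}\label{eq:base}
\mathcal L_0(A^\circ,B^\circ)=\one v^T+c\,\Xi+\kappa\tilde c\,I .
\end{equation}

\emph{Step 3: The curves.} Let $Q_i$ be row $i$ of $Q$, and let $q_i=\norm{Q_i}^2>0$. For a number $\Lambda>0$ to be chosen, take a basis $w_1,\dots,w_k$ of $\R^k$ with Gram matrix $I+\Lambda qq^T$. The Hermitian matrix $\kappa I+\mathrm i\Xi$ is positive definite, so there is a basis $\phi_1,\dots,\phi_k$ of $\mathbb C^k$ with $\phi_i^*\phi_j=(\kappa I+\mathrm i\Xi)_{ij}$. Identify $\R^k\times(\mathbb C^k)^d$ with $\R^n$, where $n=k(2d+1)$, and set
\[
y_j(\vartheta)=\Big(w_j,\ \Big(\frac{e^{\mathrm ip\vartheta}\phi_j}{p\sqrt H}\Big)_{p=1}^d\Big).
\]
Then $\ip{y_i(\vartheta)}{y_j(\vartheta+\tau)}=\Sigma_{ij}(\tau)$, where
\[
\Sigma(\tau)=I+\Lambda qq^T+\frac1H\sum_{p=1}^d\frac{\kappa I\cos p\tau-\Xi\sin p\tau}{p^2}.
\]
The right side of \eqref{eq:base} equals $\one v^T-\Sigma'(\tau)$.

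The curves span $\R^n$. Counting dimensions, the map
\begin{equation}\label{eq:iso}
z\mapsto\big(\ip z{y_j(\vartheta+\cdot)}\big)_{j=1}^k
\end{equation}
is thus an isomorphism from $\R^n$ onto the $k$-tuples of trigonometric polynomials of degree at most $d$. Its inverse is bounded uniformly in $\vartheta$. We will specify vectors through this map.

\emph{Step 4: Equations for the first and later steps.} We first choose $\Lambda$ so that
\begin{equation}\label{eq:launch}
\Sigma=QA^{(1)}+B^{(1)}\qquad\text{for some }A^{(1)}\in\mathcal T,\ B^{(1)}\in\mathcal A .
\end{equation}
The set $Q\mathcal T+\mathcal A$ is an open cone in $\mathcal T$, being the image of the open cone $\mathcal T\times\mathcal A\subset\mathcal T\times\mathcal T_0$ under a surjective linear map. It contains $qq^T=QA+B$, where
\[
A_{lj}=2q_jQ_{jl}-q_j^2-1+\cos\tau,\qquad B_{ij}=q_j\norm{Q_i-Q_j}^2+1-\cos\tau .
\]
Here $B\in\mathcal A$ because the rows of $Q$ are distinct. Since $\Sigma/\Lambda\to qq^T$ as $\Lambda\to\infty$, \eqref{eq:launch} holds for large $\Lambda$. Fix such a $\Lambda$.

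Next, there is $\delta\in(0,1]$ such that, for all $\Delta,\mu\in(0,\delta]$, the equation
\begin{equation}\label{eq:step}
\mathcal L_\Delta(A,B)=\one v^T+\frac{\Sigma(\tau-\Delta)-\Sigma(\tau)}\Delta+\mu\Sigma(\tau-\Delta)
\end{equation}
has a solution in $\mathcal A\times\mathcal A$ within distance $1$ of $(A^\circ,B^\circ)$, in any fixed norm. Indeed, as $(\Delta,\mu)\to0$, the right side tends to $\mathcal L_0(A^\circ,B^\circ)$, and $\mathcal L_\Delta\to\mathcal L_0$. As $\mathcal L_0$ is onto, $\mathcal L_\Delta$ has a uniformly bounded right inverse for small $\Delta$. Hence there are solutions tending to $(A^\circ,B^\circ)$, and $\mathcal A$ is open.

\emph{Step 5: The trajectory.} Everything so far depends only on $Q$. Now let $S$ and the step sizes be given, and put $\Theta=\sum_{s<S}\gamma_s$. If $\Theta<1/2$, the noiseless problem $\psi(x)=-x$ on $[0,1]$ has error at least $1/2$. Assume from now on that $\Theta\ge1/2$.

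Let $\bar R=1/(2\max_j\norm{y_j(0)})$, and let $X$ be the convex hull of $0$ and all the points $\bar Ry_j(\vartheta)$. It is compact and has diameter at most $1$. Let $0<\eta\le\delta\bar R/2$ be a constant, to be fixed in Step 6. Set $\mu=\min\{\delta,\bar R/(2\eta\Theta)\}$, $R_1=0$, $R_2=\eta\gamma_1/\delta$ and $\vartheta_2=0$. For $2\le s<S$, set
\[
\Delta_s=\eta\gamma_s/R_s,\qquad\vartheta_{s+1}=\vartheta_s+\Delta_s,\qquad R_{s+1}=R_s+\mu\eta\gamma_s .
\]
Then $\Delta_s\le\delta$ and $R_s\le\bar R$. Put $z_i(1)=0$ and $z_i(s)=R_sy_i(\vartheta_s)\in X$ for $2\le s\le S$.

For $2\le s<S$, let $(A^{(s)},B^{(s)})$ solve \eqref{eq:step} with $\Delta=\Delta_s$. Use \eqref{eq:iso} to define vectors $\Gamma_{i,s}$ and $\nu_{i,s}$ by
\begin{align*}
\ip{\Gamma_{i,1}}{y_j(\tau)}&=-A^{(1)}_{ij}(\tau)/\delta,&\ip{\nu_{i,1}}{y_j(\tau)}&=-B^{(1)}_{ij}(\tau)/\delta,\\
\ip{\Gamma_{i,s}}{y_j(\vartheta_s+\tau)}&=v_j-A^{(s)}_{ij}(\tau),&\ip{\nu_{i,s}}{y_j(\vartheta_{s+1}+\tau)}&=-B^{(s)}_{ij}(\tau)\qquad(s\ge2).
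\end{align*}
For $1\le s<S$ we then have
\begin{equation}\label{eq:traj}
\frac{z_i(s+1)-z_i(s)}{\eta\gamma_s}=-\sum_lQ_{il}\Gamma_{l,s}-\nu_{i,s}.
\end{equation}
For $s=1$, pairing \eqref{eq:traj} with $y_j(\tau)$ gives \eqref{eq:launch}. For $s\ge2$, pairing it with $y_j(\vartheta_s+\tau)$ gives \eqref{eq:step}. Since \eqref{eq:iso} is injective, this proves \eqref{eq:traj}. Because $B^{(s)}\in\mathcal A$, the functional $\ip{\nu_{i,s}}\cdot$ is nonpositive on $X$ and vanishes at $z_i(s+1)$. So $\nu_{i,s}$ is normal there, and
\begin{equation}\label{eq:follow}
z_i(s+1)=\Pi_X\Big(z_i(s)-\gamma_s\sum_lQ_{il}\,\eta\Gamma_{l,s}\Big).
\end{equation}

\emph{Step 6: The objective and the oracle.} Define $\ell\in\R^n$ by $\ip\ell{y_j(\cdot)}\equiv v_j$, and let
\[
\psi(x)=\eta\max\Big(\big\{\tfrac12\ip\ell x\big\}\cup\big\{\ip{\Gamma_{i,s}}x:\ i\le k,\ 2\le s<S\big\}\Big).
\]
On $X$ we have $\psi\ge\frac\eta2\ip\ell\cdot\ge0=\psi(0)$, so $\psi^*=0$. At $y_i(\vartheta_s)$, every linear function in the maximum is at most $v_i$, and $\ip{\Gamma_{i,s}}\cdot$ equals $v_i$. Hence $\eta\Gamma_{i,s}\in\partial\psi(z_i(s))$ for $2\le s<S$.

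The points $z_i(s)$ with $s\ge2$ are distinct and nonzero, as their first blocks $R_sw_i$ show. Let the oracle return $\eta\Gamma_{i,s}$ at $z_i(s)$ for $2\le s<S$, and the gradient of the first active piece of $\psi$ at every other nonzero point. At $0$, let it choose uniformly among the $2k$ vectors $\eta\Gamma_{i,1}$ and $\eta(\ell-\Gamma_{i,1})$. Their mean is $\eta\ell/2\in\partial\psi(0)$. The vectors $\ell$ and $\Gamma_{i,s}$ are bounded in terms of $Q$ alone. We can thus fix $\eta$, depending only on $Q$, so that every oracle output has norm at most $1$. The problem is then normalized.

With probability at least $(2k)^{-mb}$, for every $i$, all samples in the first mini-batch of each node of class $i$ return $\eta\Gamma_{i,1}$. On this event, \eqref{eq:follow} shows that the nodes of class $i$ follow $z_i(s)$. Since $\mu\le1/\delta$ and the step sizes are nonincreasing,
\[
R_s\ge\mu\eta\sum_{u<s}\gamma_u\ge\mu\eta\Theta\,\frac{s-1}{S-1}.
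\]
The value of $\psi$ at the output of every node is therefore at least
\[
\frac\eta2\Big(\min_iv_i\Big)\frac1S\sum_{s=1}^SR_s\ge\frac\eta4\Big(\min_iv_i\Big)\mu\eta\Theta\ge\frac\eta8\Big(\min_iv_i\Big)\min\{\delta\eta,\bar R\}.
\]
Neither this bound nor the probability of the event depends on $S$ or on the step sizes. Off the event the error is nonnegative. This proves (b).

Finally, if every quotient with at least two classes has a certificate, then Algorithm~\ref{alg:test} succeeds. So (a) and (b) give the stated equivalence.

\subsection{Proof of Corollary \ref{cor:generic}}
The negative statement is Theorem~\ref{thm:main}(b). Call a certificate $K$ for $P$ \emph{strict} if all off-diagonal entries of $KP$ are negative. Given a strict certificate, choose $a>0$ so large that $N=(I+aK)P-I$ is a Z-matrix. Then $N$ is balanced. Let
\[
\Phi=\sum_i\norm{x_i-x^*}^2+a\sum_{i<j}|K_{ij}|\norm{x_i-x_j}^2 .
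\]
Projection increases no term of $\Phi$. With a constant step size $\gamma$, it follows that
\[
E[\Phi^+-\Phi]\le-2\gamma E\Big[\sum_i\ip{g(x_i)}{x_i-x^*}+\sum_{i,j}N_{ij}\ip{g(x_j)}{x_i}\Big]+C\gamma^2 .
\]
The second sum is nonnegative by Lemma~\ref{lem:bal}, and the first is at least $\sum_i(\psi(x_i)-\psi^*)$. Summing over $s$ with $\gamma=S^{-1/2}$ gives $\mathcal E_S(P)=O(S^{-1/2})$.

It remains to show that almost every $P$ with a certificate has a strict one. Parametrize $P$ by its entries above the diagonal. Consider a partition other than the singletons and the single class. It has two nodes $i,j$ in one class, and another class $F$. If it is equitable, then $\sum_{l\in F}(P_{il}-P_{jl})=0$, which is a nontrivial linear equation. So the set $\mathcal S$ of entrywise positive mixing matrices with no such equitable partition is open and has full measure.

Let $P\in\mathcal S$ have a certificate $K$. By Lemma~\ref{lem:merge}, $K$ is connected, so $KK^\dagger=I-J$. For small $\varepsilon>0$, the matrix $P+\varepsilon K^\dagger$ lies in $\mathcal S$ and has $K$ as a strict certificate. Hence the matrices in $\mathcal S$ with a certificate but no strict certificate form a set with empty interior. This set is semialgebraic by the Tarski--Seidenberg theorem, and a semialgebraic set with empty interior has measure zero.

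\subsection{Proof of Corollary \ref{cor:powers}}
Each $W^r$ is a mixing matrix, since $\lambda_2<1$. Suppose that $W^r$ has a certificate $K_r$, with $\tr K_r=1$, for infinitely many $r$. Pass to a subsequence on which $r$ has constant parity and $K_r$ tends to a nonzero Laplacian $K$. Along it, $(W^r-J)/\lambda_2^r$ tends to a symmetric matrix $U$ with range $\mathcal V$. Since $K_rJ=0$, the matrix $N=KU=\lim K_rW^r/\lambda_2^r$ is balanced.

If $N=0$, then $\mathcal V\subseteq\ker K$, so $e_i-e_j\in\mathcal V^\perp$ for each edge $ij$ of $K$. Otherwise $N_{ij}<0$ for some $i\ne j$. Every $z\in\mathcal V^\perp$ satisfies
\[
0=z^TNz=\tfrac12\sum_{k\ne l}|N_{kl}|(z_k-z_l)^2,
\]
so $z_i=z_j$, which means that $e_i-e_j\in\mathcal V$. Both cases contradict the hypothesis. Theorem~\ref{thm:main}(b) therefore applies for all large $r$.

\subsection{Proof of Theorem \ref{thm:acc}}
We establish a three-point inequality in a metric determined by $P$, and then follow Lan's argument \cite{Lan}. Bold symbols denote $m\times n$ matrices with one row per node, under the Frobenius inner product. Every row of $\mathbf x^*$ is $x^*$. Let $M=P^\dagger$, $\norm{\mathbf y}_M^2=\ip{M\mathbf y}{\mathbf y}$ and $\norm{\mathbf y}_P^2=\ip{P\mathbf y}{\mathbf y}$. Put $\mathbf d=\mathbf x^+-\mathbf x$.

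In both cases, the columns of $\mathbf d$ and of $\mathbf x-\mathbf x^*$ lie in the range of $P$. Consequently $\norm{\mathbf d}\le\norm{\mathbf d}_M$, and $|\ip{\mathbf z}{\mathbf d}|\le\norm{\mathbf z}_P\norm{\mathbf d}_M$ for every $\mathbf z$.

Write $\mathbf d=-\gamma s(P\boldsymbol\theta+\boldsymbol\nu)$, with $\nu_i$ normal at $x_i^+$. In case (ii), $\boldsymbol\nu=0$. In case (i), $M-I$ is a Laplacian, so normality and Lemma~\ref{lem:bal} give
\[
\ip{M\boldsymbol\nu}{\mathbf x^+-\mathbf x^*}=\sum_i\ip{\nu_i}{x_i^+-x^*}+\sum_{i,j}(M-I)_{ij}\ip{\nu_j}{x_i^+}\ge0 .
\]
In either case,
\begin{equation}\label{eq:three}
2\gamma s\ip{\boldsymbol\theta}{\mathbf x^+-\mathbf x^*}\le-2\ip{M\mathbf d}{\mathbf x^+-\mathbf x^*}=\norm{\mathbf x-\mathbf x^*}_M^2-\norm{\mathbf x^+-\mathbf x^*}_M^2-\norm{\mathbf d}_M^2 .
\end{equation}

Let $\mathbf g$ have rows $g(x_i^{\rm md})$, and let $\mathbf z=\boldsymbol\theta-\mathbf g$. Given the past, the rows of $\mathbf z$ are independent with mean zero. Hence $E\norm{\mathbf z}_P^2\le\sigma^2\tr P/b$.

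The assumptions on $f$ and $h$ imply
\[
\psi(y)\le\psi(x)+\ip{g(x)}{y-x}+\tfrac L2\norm{y-x}^2+2\mathcal M\norm{y-x}.
\]
Apply this with $x=x_i^{\rm md}(s)$ and $y=x_i^{\rm ag}(s+1)$, whose difference is $d_i/\beta_s$. Then use the subgradient inequality at $x_i^{\rm ag}(s)$ and at $x^*$. With $F_s=\sum_i(\psi(x_i^{\rm ag}(s))-\psi^*)$, this gives
\[
\frac{s(s+1)}2F_{s+1}-\frac{s(s-1)}2F_s\le s\ip{\mathbf g}{\mathbf x^+-\mathbf x^*}+L\norm{\mathbf d}^2+2s\mathcal M\sqrt m\,\norm{\mathbf d}.
\]
By \eqref{eq:three} and $L\le1/(4\gamma)$, the right side is at most
\[
\frac{\norm{\mathbf x-\mathbf x^*}_M^2-\norm{\mathbf x^+-\mathbf x^*}_M^2}{2\gamma}-s\ip{\mathbf z}{\mathbf x-\mathbf x^*}+s\big(2\mathcal M\sqrt m+\norm{\mathbf z}_P\big)\norm{\mathbf d}_M-\frac{\norm{\mathbf d}_M^2}{4\gamma}.
\]
The second term has mean zero. The last two terms sum to at most $\gamma s^2(2\mathcal M\sqrt m+\norm{\mathbf z}_P)^2$, whose mean is at most $\gamma s^2mV^2$. Since $M\one=\one$, we have $\norm{\mathbf x(1)-\mathbf x^*}_M^2\le mD^2$. Summing over $s$ gives
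\[
\frac{EF_{S+1}}m\le\frac{D^2}{\gamma S^2}+2\gamma SV^2\le\frac{4LD^2}{S^2}+\frac{3DV}{\sqrt S},
\]
which is the claim because $T=bS$.

\subsection{Proof of Corollary \ref{cor:retain}}
The entries of $\widetilde W$ lie in $(0,2/m]$, so $P$ is a mixing matrix. Each eigenvalue $p$ of $P$ on $\one^\perp$ satisfies $|p-1/m|\le1/(4m^2)$. Thus $p\ge1/(2m)$ and $|1/p-m|\le1/2$. It follows that
\[
\norm{P^{-1}-J-m(I-J)}\le1/2 .
\]
Each off-diagonal entry of $P^{-1}$ is therefore at most $-(m-1)/m+1/2\le0$. Also $\tr P\le1+(m-1)(1/m+1/(4m^2))\le2$. By convexity, $\psi(\hat x_i)-\psi^*\le\frac2m\sum_j(\psi(x_j^{\rm ag}(S+1))-\psi^*)$. Now apply Theorem~\ref{thm:acc}.

\subsection{Proof of Theorem \ref{thm:ring}}
For $r=1$, take the connected Laplacian $K=I-W$. The off-diagonal entries of $KW=W-W^2$ are $-1/16$ at distance two and zero elsewhere. So Theorem~\ref{thm:main}(a) applies with $t=1$. From now on let $r\ge2$ and $P=W^r$. Unspecified constants depend only on $m$.

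\emph{Step 1: A reversed minimum.} We find a function $a$ on $\mathbb Z_m$, independent of $r$, and a constant $c>0$, such that for all $j\ne0$
\begin{equation}\label{eq:reverse}
a(j)>a(0)=0,\qquad(Pa)(0)-(Pa)(j)\ge c\lambda_2^r .
\end{equation}
For $\varphi\in(2\pi/m)\mathbb Z$, put $u_\varphi(j)=\sin^2(j\varphi/2)$. Then $Pu_\varphi-(Pu_\varphi)(0)=\cos^{2r}(\varphi/2)\,u_\varphi$. Write $u=u_{2\pi/m}$, which is positive off $0$.

For odd $m$, let $\varphi=\pi-\pi/m$ and $\lambda=\cos^2(\varphi/2)=\sin^2(\pi/(2m))\le\lambda_2/3$. For $j\ne0$, the angle $j\varphi$ is a nonzero multiple of $2\pi/m$ modulo $2\pi$. Therefore
\[
u(j)/u_\varphi(j)=4\cos^2(j\varphi/2)\in[4\lambda,4\lambda_2].
\]
Take $a=u_\varphi-u/(8\lambda_2)\ge u_\varphi/2$. Then
\[
(Pa)(0)-Pa=\tfrac18\lambda_2^{r-1}u-\lambda^ru_\varphi\ge\lambda\big(\tfrac12\lambda_2^{r-1}-\lambda^{r-1}\big)u_\varphi\ge\tfrac16\lambda\lambda_2^{r-1}u_\varphi .
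\]

For even $m$, let $\varphi=\pi-2\pi/m$ and $\lambda=\cos^2(\varphi/2)=\sin^2(\pi/m)\le\lambda_2/3$. We have $u_\varphi=u$ at even $j$ and $u_\varphi=1-u$ at odd $j$. Since $u\ge\lambda$ off $0$, this gives $u_\varphi\le(\lambda_2/\lambda)u$. Take $a=u_\varphi-u/2+u_\pi$, which is positive off $0$. Then
\[
(Pa)(0)-Pa=\tfrac12\lambda_2^ru-\lambda^ru_\varphi\ge\lambda_2^r\big(\tfrac12-(\lambda/\lambda_2)^{r-1}\big)u\ge\tfrac16\lambda_2^ru .
\]
This proves \eqref{eq:reverse}.

Since $P_{00}\le1/2$, the number $(Pa)(0)$ lies between two positive constants. Set $A_{ij}=a(i-j)/(Pa)(0)$ and $B=\one\one^T-PA$. Both matrices have zero diagonal. There are constants $\alpha,c'\in(0,1/2]$ and $\bar A\ge1$ such that
\[
\alpha\le A_{ij}\le\bar A,\qquad B_{ij}\ge\beta:=c'\lambda_2^r\qquad(i\ne j).
\]
A certificate $K$ for $P$ would give $0=\ip K{PA+B}=\ip{(KP)^T}A+\ip KB<0$. So there is none, and $\inf_S\mathcal E_S(P)>0$ by Theorem~\ref{thm:main}(b).

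\emph{Step 2: A smooth problem.} Let $y_1,\dots,y_m$ be a basis of $\R^m$ with Gram matrix $(1-\beta)\one\one^T+\beta I$. Let $X$ be the convex hull of $0$ and these unit vectors; it has diameter $1$. Define $\Gamma_i$ by $\ip{\Gamma_i}{y_j}=\alpha-A_{ij}$. The Gram matrix dominates $\beta I$, so $\norm{\Gamma_i}^2\le m\bar A^2/\beta$. Put $\eta=\beta/(m\bar A)^2$ and
\[
\psi(x)=\frac\eta2\sum_i\max\{0,\ip{\Gamma_i}x\}^2 .
\]
The gradient of $\psi$ is $1$-Lipschitz and vanishes at the minimizer $0$. For $R\ge0$,
\[
\psi(Ry_i)=\eta\alpha^2R^2/2,\qquad\nabla\psi(Ry_i)=\eta\alpha R\,\Gamma_i .
\]
Let $\nu_i=-\sum_jP_{ij}\Gamma_j-(1-\alpha)y_i$. Then $\ip{\nu_i}{y_i}=0$, and $\ip{\nu_i}{y_j}=(1-\alpha)\beta-B_{ij}\le0$ for $j\ne i$. So $\nu_i$ is normal to $X$ along the segment from $0$ to $y_i$. Also $y_i$ is normal at $y_i$. Hence, for all $R,w\ge0$,
\begin{equation}\label{eq:ray}
\Pi_X\Big(Ry_i-w\sum_jP_{ij}\Gamma_j\Big)=\min\{1,R+(1-\alpha)w\}\,y_i .
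\end{equation}

Let the oracle be exact away from $0$. At $0$, let it return $0$ with probability $1-1/b$, and otherwise a uniform choice among the $2m$ vectors $\pm\sqrt\eta\,\Gamma_i$. The problem is normalized. With probability at least $(2em)^{-m}$, the first mini-batch of every node $i$ has exactly one nonzero output, equal to $\sqrt\eta\,\Gamma_i$. On this event, \eqref{eq:ray} gives $x_i(s)=R_sy_i$ for all $i$, where
\[
R_2=(1-\alpha)\gamma_1\sqrt\eta/b,\qquad R_{s+1}=\min\{1,(1+\omega\gamma_s)R_s\}\quad(s\ge2),\qquad\omega=\eta\alpha(1-\alpha).
\]

\emph{Step 3: The step sizes.} Let $\Theta=\sum_{s<S}\gamma_s$ and $\Theta_0=(8/\omega)\log(2T/\sqrt\eta)\ge4$. Note that $\Theta_0=O(\lambda_2^{-r}(r+\log T))$.

If $\Theta\le\Theta_0$, use instead the noiseless problem $\psi(x)=-x/(2\Theta_0)$ on $[0,1]$. The iterates $x_i(1),\dots,x_i(S)$ stay in $[0,1/2]$, so the error is at least $1/(4\Theta_0)$.

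If $\Theta>\Theta_0$, use the problem of Step 2. Now $\gamma_1\ge1/S$, so $R_2\ge\sqrt\eta/(2T)$. For $s\ge(S+1)/2$, monotonicity of the step sizes gives $\sum_{2\le u<s}\gamma_u\ge\Theta/2-1\ge\Theta/4$. Using $1+x\ge e^{x/2}$ on $[0,1]$, we obtain
\[
R_s\ge\min\{1,R_2e^{\omega\Theta/8}\}=1 .
\]
Thus $x_i^{\rm av}=Ry_i$ with $R\ge1/2$ on the event above. The expected error is then at least $(2em)^{-m}\eta\alpha^2/8$, which is a constant multiple of $\lambda_2^r$. In both cases the claimed bound follows.

\begin{thebibliography}{99}
\bibitem{NB} M. Nokleby and W. U. Bajwa, ``Stochastic optimization from distributed, streaming data in rate-limited networks,'' arXiv:1704.07888, 2017.
\bibitem{Dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, ``Optimal distributed online prediction using mini-batches,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{NRB} M. Nokleby, H. Raja, and W. U. Bajwa, ``Scaling-up distributed processing of data streams for machine learning,'' arXiv:2005.08854, 2020.
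\bibitem{Lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol. 133, 2012.
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{Koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' arXiv:2003.10422, 2020.
\bibitem{TR} K. I. Tsianos and M. G. Rabbat, ``Efficient distributed online prediction and stochastic optimization with approximate distributed averaging,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 2, 2016.
\bibitem{Vogels} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap: The role of the topology in decentralized learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{KAK} N. Kluger, A. Attia, and T. Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757, 2026.
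\bibitem{Bertsekas} D. P. Bertsekas, ``Projected Newton methods for optimization problems with simple constraints,'' \emph{SIAM J. Control Optim.}, vol. 20, 1982.
\bibitem{WB} J. C. Willems and R. W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\bibitem{ZF} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{DAmato} F. J. D'Amato, M. A. Rotea, A. V. Megretski, and U. T. J\"onsson, ``New results for analysis of systems with repeated nonlinearities,'' \emph{Automatica}, vol. 37, 2001.
\bibitem{BD} A. Beurling and J. Deny, ``Espaces de Dirichlet I. Le cas \'el\'ementaire,'' \emph{Acta Math.}, vol. 99, 1958.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
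\bibitem{KS} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{Stiemke} E. Stiemke, ``\"Uber positive L\"osungen homogener linearer Gleichungen,'' \emph{Math. Ann.}, vol. 76, 1915.
\end{thebibliography}
\end{document}
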